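# The Cost of Prediction by Averaging over Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of computing the predictive probability $p(x|D)$, averaged over Bayesian network structures, for every case $x$ in a test set $\mathcal X$. Let $\Pi(\mathcal X)$ be the number of partial assignments that extend to a case in $\mathcal X$. Under an order-modular prior, we compute all the predictions exactly in $O^*(\Pi(\mathcal X))$ time. We prove that the exponent of this bound is optimal as the in-degree bound grows. For sum–product circuits this holds unconditionally and for every test set. For general algorithms it holds under the randomized strong exponential time hypothesis, for efficiently listable test sets, standard scores and priors, and data of polynomial size.

Under the same hypothesis we determine the whole trade-off between preprocessing time and time per case for order-modular priors. For $n$ binary variables and large in-degree bounds, $2.828^n$ preprocessing leaves base $2$ per case, $(3-\varepsilon)^n$ preprocessing leaves a base above $1.889$, and $O^*(3^n)$ preprocessing gives polynomial time. If the prior is part of the input and the in-degree may be linear, the conditional lower bounds hold, with the BDeu score, even for finding a class label whose posterior probability is at least $0.99$.

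## 1. Introduction

A Bayesian network describes a distribution on $n$ variables by a directed acyclic graph (DAG) and one conditional table per node. When the DAG is unknown, the Bayesian prediction for a new case $x$ from data $D$ is
$$p(x|D)=\sum_G p(x|G,D)\,p(G|D).$$
For a fixed node order and bounded in-degree, this average takes polynomial time (Dash and Cooper, 2004). For an unknown order and an order-modular prior, the dynamic programming (DP) algorithm of Koivisto and Sood (2004) takes $O^*(2^n)$ time per case.

Eaton and Murphy (2007) identified the repetition of the DP for each case as a serious drawback; one of their test-set evaluations took over 350 hours. He, Tian and Wu (2016) showed that a single run of the DP suffices to draw any number of exact posterior DAG samples, each in polynomial time when the in-degree is bounded. They proposed their sampler, called DDS, and its bias-corrected version IW-DDS as ways to predict many cases without repeating the DP.

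Hoeffding's inequality gives DDS an additive error guarantee. However, $p(x|D)$ is exponentially small for most $x$, and a class probability is a ratio of such numbers. This raises the question of how far the scheme can be improved. Can one exponential preprocessing phase make exact predictions, or at least correct class labels, cheap?

The closest lower bounds that we know concern the search for one best DAG. Chickering, Heckerman and Meek (2004) proved NP-hardness for large samples. The conference version of Harviainen, Rychkova and Koivisto (2025) shows that the strong exponential time hypothesis (SETH) excludes a base below 2 when the local scores are given as input. Neither result addresses work shared between test cases. For exact prediction, the best previous bound that we know is one DP run per case.

In this paper we determine the optimal exponent under order-modular priors, in the limit of large in-degree bounds. First, we give a simple way to share the DP between cases. For $r$-state variables it computes the entire predictive table in $O^*((r+1)^n)$ time instead of $O^*((2r)^n)$. Next we prove the main results, which are matching lower bounds. They apply to each test set separately, unconditionally for sum–product circuits, and under randomized SETH for all algorithms when the test sets are efficiently listable. We then extend the conditional bound to classification with a large margin, using a designed prior and linear in-degree. Finally, we derive the optimal preprocessing trade-off, which is discontinuous.

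Section 2 reviews Bayesian prediction and states the hypothesis. Section 3 presents the algorithm and the lower bounds. Section 4 gives numerical values of the trade-off, and Section 5 concludes. All proofs are in Appendix A.

## 2. Bayesian Prediction with Bayesian Networks

Let $V=[n]=\{1,\dots,n\}$. Every variable takes values in $[r]$, where $r\ge2$ is fixed, and $D$ has $m$ complete rows. We write $\log$ for $\log_2$. The notation $O^*$ hides factors polynomial in $n$ and in the size of the data and the prior.

For a node $i$, a parent set $P$ and $\xi\in[r]^P$, define
$$\theta_{i,P}(v|\xi)=\frac{N(\xi,v)+\alpha_P}{N(\xi)+r\alpha_P}.\tag{1}$$
Here $N(\xi)$ counts the rows with values $\xi$ on $P$, and $N(\xi,v)$ counts those that also have value $v$ at $i$. The K2 score has $\alpha_P=1$. The BDeu score, with equivalent sample size one, has $\alpha_P=r^{-|P|-1}$. The local score $\mathrm{score}_i(P:D)$ equals 1 for empty data, and appending a row $x$ multiplies it by $\theta_{i,P}(x_i|x_P)$. Both scores are invariant under renaming the states of a variable.

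We average over DAGs $G=(Pa_1,\dots,Pa_n)$ of in-degree at most $k$. The posterior is proportional to $W(G)$, where
$$W(G)=\mu(G)\prod_i\rho_i(Pa_i)\,\mathrm{score}_i(Pa_i:D),\qquad p(x|G,D)=\prod_i\theta_{i,Pa_i}(x_i|x_{Pa_i}).\tag{2}$$
For an *order-modular* prior, $\mu(G)$ is the number of topological orders of $G$. For a *structure-modular* prior, $\mu(G)=1$.

We call a prior of either type *standard* if $\rho_i(P)\equiv1$ or $\rho_i(P)\equiv1/\binom{n-1}{|P|}$. These are the choices in the experiments of He et al. Any other $\rho$ is given as a list of its nonzero rational values.

### 2.1 The DP Algorithm

Put $\beta_i(P)=\rho_i(P)\,\mathrm{score}_i(P:D)$ for $|P|\le k$, and $\beta_i(P)=0$ otherwise. Koivisto and Sood (2004) compute
$$L(\emptyset)=1,\qquad L(S)=\sum_{i\in S}L(S-i)\sum_{P\subseteq S-i}\beta_i(P)\tag{3}$$
in $O^*(2^n)$ time. Under an order-modular prior, $L(V)=\sum_GW(G)$.

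### 2.2 The Complexity Hypothesis

*Randomized SETH* states that for every $\eta>0$ there is a $w$ such that no bounded-error algorithm decides the satisfiability of $w$-CNF formulas on $\nu$ variables in $O(2^{(1-\eta)\nu})$ time. By sparsification, it implies the same statement for formulas in which each variable occurs at most $c$ times, for a constant $c$ depending on $\eta$ (Impagliazzo, Paturi and Zane, 2001; Calabro, Impagliazzo and Paturi, 2006).

A randomized prediction algorithm must get each required answer right with probability at least $2/3$. Polynomially many repetitions reduce the error to $2^{-n^2}$, so our reductions may assume that all required answers are right.

## 3. Shared DP Algorithm and Lower Bounds

A *fragment* is a pair $(S,\xi)$ with $S\subseteq V$ and $\xi\in[r]^S$. Its size is $|S|$. For a nonempty test set $\mathcal X\subseteq[r]^V$, let
$$\Pi(\mathcal X)=\bigl|\{(S,x_S):S\subseteq V,\ x\in\mathcal X\}\bigr|.$$
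A single case has $2^n$ fragments, and the set of all cases has $(r+1)^n$.

### 3.1 SDP Algorithm

When a case $x$ is appended to $D$, the entry $L(S)$ depends on $x$ only through $x_S$. The Shared DP (SDP) algorithm therefore keeps one record per fragment.

- **Step 1.** Compute $L(V)$ by Eq. (3). List the fragments of $\mathcal X$ by repeatedly deleting one coordinate and removing duplicates.
- **Step 2.** Process the fragments $(S,\xi)$ by increasing size. For $i\notin S$, $v\in[r]$ and $j\in[n]$, compute
$$A^0_{i,v}(S,\xi)=\beta_i(S)\,\theta_{i,S}(v|\xi),$$
$$A^j_{i,v}(S,\xi)=A^{j-1}_{i,v}(S,\xi)+\mathbf 1[j\in S]\,A^{j-1}_{i,v}(S-j,\xi_{S-j}).$$
Set $L=1$ on the empty fragment, and otherwise compute
$$L(S,\xi)=\sum_{i\in S}L(S-i,\xi_{S-i})\,A^n_{i,\xi_i}(S-i,\xi_{S-i}).$$
- **Step 3.** Return $L(V,x)/L(V)$ for each $x\in\mathcal X$.

The recurrence for $A$ is the usual fast zeta transform, applied to fragments.

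**Theorem 1.** *Under an order-modular prior and for any in-degree bound, SDP computes $p(x|D)$ exactly for all $x\in\mathcal X$ in $O^*(\Pi(\mathcal X))$ time.*

### 3.2 Lower Bound for Sum–Product Circuits

Regard each local term $\beta_i(P)\theta_{i,P}(\xi_i|\xi_P)$, for $|P|\le k$ and $\xi\in[r]^{P\cup\{i\}}$, as an indeterminate $\zeta_{i,P,\xi}$. The unnormalized prediction is then the polynomial
$$F_x=\sum_G\mu(G)\prod_i\zeta_{i,Pa_i,x_{Pa_i\cup\{i\}}}.$$
A *sum–product circuit* has indeterminates and nonnegative constants as leaves, and binary addition and multiplication gates. For order-modular priors, Step 2 is such a circuit with $O(n^2\Pi(\mathcal X))$ nodes.

**Theorem 2.** *There is a constant $C$, depending only on $r$, with the following property. For $49\le k<n$, either type of prior and every nonempty $\mathcal X$, a sum–product circuit that computes all the polynomials $F_x$, $x\in\mathcal X$, has at least*
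$$\Pi(\mathcal X)\,2^{-Cn(\log k)/\sqrt k}$$
*nodes.*

### 3.3 Lower Bounds for General Algorithms

Let $0<\varepsilon<E$ be rational. Test sets $\mathcal X_n\subseteq[r]^n$ form an *$(E,\varepsilon)$-sequence* if $\Pi(\mathcal X_n)\ge2^{En}$ for all large $n$ and $\mathcal X_n$ can be listed in $O^*(2^{(E-\varepsilon)n})$ time. We first show that searching the fragments of any such sequence is hard.

Given $\delta>0$ and an integer $b$, let $h=\lfloor(1-\delta)n/b\rfloor$. The first $hb$ variables form the set $M$ of *main* variables, divided into blocks $B_1,\dots,B_h$ of size $b$. The other variables are *auxiliary*. Their number lies between $\delta n$ and $\delta n+b$.

A *$(b,w,d)$-system* consists of integers $s_1,\dots,s_h\in\{0,\dots,b\}$ and a list of constraints. Each constraint reads between 1 and $w$ blocks, and is a tabulated predicate of the part of a fragment that lies in those blocks. Each block is read by between 1 and $d$ constraints. A set $S\subseteq M$ is *regular* if $|S\cap B_i|=s_i$ for all $i$. A case $x$ *passes* if $(S,x_S)$ satisfies all constraints for some regular $S$.

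**Proposition 3.** *Assume randomized SETH and fix an $(E,\varepsilon)$-sequence. For every sufficiently small rational $\delta>0$ there are constants $b,w,d$ such that the following problem has no randomized $O^*(2^{(E-\varepsilon+\delta)n})$-time algorithm: given a $(b,w,d)$-system and $z\in[r]^{V\setminus M}$, decide whether some $x\in\mathcal X_n$ with $x_{V\setminus M}=z$ passes.*

The main step is to encode a system in a data set, with no help from the prior.

**Theorem 4.** *Assume randomized SETH. Fix an $(E,\varepsilon)$-sequence, the K2 or BDeu score, and a standard prior of either type. There is a constant in-degree bound $k$ for which no randomized algorithm computes $p(x|D)$ exactly for all $x\in\mathcal X_n$ in $O^*(2^{(E-\varepsilon)n})$ time. This holds already for data sets with $n^{O(1)}$ rows.*

The proof of Theorem 4 uses many digits of the predictions. With more freedom in the model, high precision is unnecessary. Take variable $n$ as the class variable. A *$\gamma$-classifier* must output the label $v$ for a case $x$ whenever $p(x_n=v\mid x_{V-n},D)\ge1-\gamma$. If there is no such label, it may output anything.

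**Theorem 5.** *Assume randomized SETH, and fix an $(E,\varepsilon)$-sequence and $0<\gamma<1/2$. Use the BDeu score, in-degree bound $\lfloor\gamma n\rfloor$ and either type of prior, with $\rho$ part of the input. No randomized $\gamma$-classifier labels all of $\mathcal X_n$ in $O^*(2^{(E-\varepsilon)n})$ time. This holds already when the data and $\rho$ have size $n^{O(1)}$.*

**Remark.** In the setting of Theorem 5, estimating $p(x|D)$ within a constant factor is equally hard. Running an estimator $r$ times, with the class states in $D$ renamed, gives a $\gamma$-classifier for small $\gamma$. The theorem also covers classifiers that average over sampled DAGs, however the DAGs are drawn and reweighted. It does not conflict with the additive guarantee of DDS.

### 3.4 Preprocessing and Missing Values

Let $H$ be the binary entropy function and put $f(\sigma)=H(\sigma)+\sigma\log r$. The function $f$ increases on $[0,r/(r+1)]$ to the value $\log(r+1)$. Define
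$$Q(\pi)=\begin{cases}1,&0\le\pi\le f(1/2),\\ H(\sigma),&\pi=f(\sigma)\text{ with }1/2<\sigma<r/(r+1),\\ 0,&\pi\ge\log(r+1).\end{cases}$$

**Corollary 6.** *Consider exact prediction with the K2 or BDeu score and a standard order-modular prior. The following bounds are achievable for every $k$.*

*(i) All $r^n$ predictions take $O^*((r+1)^n)$ time.*

*(ii) After $O^*(2^{\pi n})$ preprocessing of $D$, each case takes $O^*(2^{Q(\pi)n})$ time.*

*(iii) For fixed rational $0\le\beta<1$, the marginal probability of one case with $u=\lfloor\beta n\rfloor$ missing values takes $O^*((r+1)^u2^{n-u})$ time.*

*Under randomized SETH, any fixed reduction of the exponent in (i), in (iii), or per case in (ii) with $\pi<\log(r+1)$, is impossible for some constant $k$. The lower bounds for (i) and (ii) also hold for the classification problem of Theorem 5.*

## 4. Numerical Values of the Trade-off

We report no experiments. Table 1 evaluates Corollary 6(ii) for binary variables.

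| Preprocessing base $2^\pi$ | Optimal base per case $2^{Q(\pi)}$ |
|---|---|
| at most 2.828 | 2 |
| 2.914 | 1.990 |
| 2.971 | 1.960 |
| 2.998 | 1.911 |
| tending to 3 from below | tending to $3/2^{2/3}\approx1.890$ |
| 3 | 1 (polynomial time) |

*Table 1: The trade-off for $r=2$, rounded. Optimality assumes randomized SETH and large $k$.*

DDS spends $O^*(2^n)$ time on preprocessing, which lies in the first row. With that budget, running the DP again for each case already gives the optimal base for exact prediction.

## 5. Conclusion

The number of fragments of a test set determines the exponential cost of exact order-modular prediction when the in-degree bound is large. This holds unconditionally for sum–product circuits, and under randomized SETH for general algorithms on efficiently listable test sets.

The results concern worst-case data and say nothing about small bounds such as $k=5$. For structure-modular priors we prove the lower bounds but no matching upper bound. It also remains open whether Theorem 5 holds with a standard prior, constant in-degree and data of polynomial size.

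## Appendix A. Proofs

### A.1 Proof of Theorem 1

Induction on $j$ shows that $A^j_{i,v}(S,\xi)$ is the sum of $\beta_i(P)\theta_{i,P}(v|\xi_P)$ over all $P$ with $S\setminus[j]\subseteq P\subseteq S$. Hence $A^n$ sums over all $P\subseteq S$. Expanding $L(V,x)$ gives one term for each pair of an order and a DAG consistent with it. Thus $L(V,x)=\sum_GW(G)p(x|G,D)$.

The fragments of $\mathcal X$ are closed under deleting a coordinate, and there are at least $2^n$ of them. Each needs $O(n^2)$ arithmetic and dictionary operations and $O(n)$ local terms.

Apart from its prior factor, a local term is a product of $m+1$ fractions of the form (1). Their denominators come from a set of $O((m+1)n)$ integers of polynomial length. So all local terms have a common denominator of polynomial length, and every operation takes polynomial time. ∎

### A.2 Proof of Theorem 2

We follow a monomial through the circuit, in the manner of Jerrum and Snir (1982). The aim is to find a node that almost determines a given fragment.

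Let $\delta=\sqrt{3/(k-1)}\le1/4$ and $t=\lceil\delta n\rceil$, so that $2\le t\le2\delta n$. Choose variables $c_1,\dots,c_t$, called *checks*. In this proof $M$ denotes the remaining variables. Set all indeterminates to zero except those of the following families:

- $c_j$ has at most $k-1$ parents in $M$, together with $c_{j-1}$ if $j>1$;
- $u\in M$ has parent set $\emptyset$ or $\{c_t\}$.

We keep the notation $F_x$. Each of its remaining monomials describes a DAG containing the path $c_1\to\dots\to c_t$.

A *context* of a circuit node $g$ is a monomial $\mathfrak c$ such that, for some $x\in\mathcal X$, the product $\mathfrak c\mathfrak m$ is a monomial of $F_x$ for every monomial $\mathfrak m$ of $g$. Consider only nodes that have a monomial and a context. Every monomial of $F_x$ contains exactly one family per variable. Therefore the monomials of $g$ specify the families of one fixed set $A(g)$, and its contexts specify those of $V\setminus A(g)$.

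Let $I(g)$ be the set of members of $M$ that are parents of a check in some monomial of $g$. Define $O(g)$ in the same way from the contexts of $g$. All monomials of $g$ divide monomials of a single $F_x$, so they assign consistent values to $I(g)$. Thus $g$ determines a fragment with domain $S(g)=I(g)\cap O(g)$.

Fix $x\in\mathcal X$ and $S\subseteq M$. There are sets $P_1,\dots,P_t\subseteq S$ of size at most $k-1$ such that any $t/3$ or more of them cover all but at most $\delta n$ elements of $S$. This is trivial if $|S|\le\delta n$. Otherwise form each $P_j$ from $k-1$ independent uniform draws from $S$. By a union bound, the failure probability is at most
$$2^t2^{|S|}(1-\delta)^{(k-1)t/3}\le(2/e)^n<1.$$
Let $G$ give $c_j$ the parents $P_j$ in $M$, give the members of $S$ no parents, and give the members of $M\setminus S$ the parent $c_t$.

Walk down from the output $F_x$, keeping the monomial of $G$ factored as $\mathfrak c\mathfrak m$. Here $\mathfrak m$ is a monomial of the current node and $\mathfrak c$ is a context for $x$. At a sum, move to a child containing $\mathfrak m$. At a product, move to the child with more checks and put the other factor into $\mathfrak c$. Stop at the first node $g$ for which $A(g)$ has at most $2t/3$ checks. Both $A(g)$ and its complement then have at least $t/3$ checks. Hence $|S\setminus S(g)|\le2\delta n$.

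We claim that $S(g)\subseteq S$. Let $u\in M\setminus S$.

- If $u\in A(g)$, then $\mathfrak m$ contains $c_t\to u$. A context containing an edge $u\to c_j$ would create a cycle, so $u\notin O(g)$.
- If $u\notin A(g)$, then $\mathfrak c$ contains $c_t\to u$, and likewise $u\notin I(g)$.

So $(S,x_S)$ extends the fragment of $g$ by at most $2\delta n$ entries. One node accounts for at most $\sum_{j\le2\delta n}\binom njr^j\le2^{f(2\delta)n}$ fragments. At least $\Pi(\mathcal X)/(r+1)^t$ fragments of $\mathcal X$ have their domain in $M$. The theorem follows because $f(2\delta)+2\delta\log(r+1)=O((\log k)/\sqrt k)$. ∎

### A.3 Proof of Proposition 3

We hash fragments onto truth assignments one block at a time, an idea familiar from the block sources of Chor and Goldreich (1988).

Let $R=\log(r+1)$, so that $E\le R$. Take $w$ and $c$ from Section 2.2 for $\eta=\varepsilon/(3R)$. Let $\delta\le\varepsilon/(16\log(2r))$. Put $\ell^*=\lfloor bR\rfloor$ and $K=2(b+1)(\ell^*+1)$, and choose $b$ so large that $\log K\le\varepsilon b/16$. Let $d=c\ell^*+1$. Given a $w$-CNF formula on $\nu$ variables, each occurring at most $c$ times, set $n=\lceil\nu/(E-\varepsilon/4)\rceil$.

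**A tree of fragments.** For some $z$, the set
$$Y=\{(S,x_S):S\subseteq M,\ x\in\mathcal X_n,\ x_{V\setminus M}=z\}$$
has at least $2^{En}(2r)^{-\delta n-b}$ members. At the cost of a factor $(b+1)^h$, keep only the members with one common size profile $(s_1,\dots,s_h)$. View them as words of length $h$, with one letter per block and at most $(r+1)^b$ possible letters in each position.

Group the prefixes of length $h-1$ by the value $\ell\in\{0,\dots,\ell^*\}$ of $\lfloor\log(\text{number of extensions})\rfloor$. Some group, with value $\ell_h$, accounts for at least a fraction $1/(\ell^*+1)$ of the words. Its number of prefixes is therefore at least the number of words divided by $2^{\ell_h+1}(\ell^*+1)$. Repeat this step on those prefixes, and so on down to length zero.

We obtain a nonempty tree of words in which every node at depth $i-1$ has at least $2^{\ell_i}$ children. For large $n$,
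$$\sum_i\ell_i\ge En-(\delta n+b)\log(2r)-h\log K\ge(E-\varepsilon/4)n\ge\nu.$$

**One trial.** Guess $z$, all $s_i$ and all $\ell_i$ uniformly, and reject if $\sum_i\ell_i<\nu$. Divide the Boolean variables into $h$ groups, the $i$th of size at most $\ell_i$. For each $i$, independently choose a uniformly random function $\varphi_i$ from the fragments on $B_i$ to the assignments of group $i$.

Through these functions each clause becomes a constraint that reads at most $w$ blocks. Add one always-true constraint per block. This gives a $(b,w,d)$-system, on which we run the supposed algorithm.

If the formula is unsatisfiable, no case passes. Otherwise fix a satisfying assignment and suppose that the guesses match the tree. Descend from the root. At depth $i-1$, the function $\varphi_i$ is independent of the current node. It maps some child to the required assignment of group $i$ with probability at least $1-1/e>1/2$. Reaching a leaf gives a passing case.

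A trial thus succeeds with probability at least $r^{-\delta n-b}K^{-h}\ge r^{-b}2^{-\varepsilon n/8}$. So $O(2^{\varepsilon n/8})$ trials decide satisfiability in time
$$O^*\bigl(2^{(E-3\varepsilon/4)n}\bigr)\le O^*\bigl(2^{(1-\varepsilon/(2R))\nu}\bigr).$$
This contradicts the choice of $w$ and $c$. ∎

### A.4 Proof of Theorem 4

We solve the problem of Proposition 3 for large $n$. After renaming states we may assume that $z$ is all ones. Formally, the inverse renaming is applied to the data, so the test set does not change. Constants hidden by $O(\cdot)$ may depend on $r,\delta,b,w,d$.

**Step 1: checks and options.** Choose $t=\lfloor\delta n/3\rfloor$ auxiliary variables $c_1,\dots,c_t$ as *checks*. Distribute the at most $dn$ constraints evenly among them. Let $R_j$ be the union of the blocks read by the constraints of $c_j$. Then $|R_j|\le g$, where $g=bw\lceil4d/\delta\rceil$.

An *option* of $c_j$ is a set $P\subseteq R_j$ with $s_i$ elements in each block $B_i\subseteq R_j$. It *accepts* $\xi\in[r]^P$ if $(P,\xi)$ satisfies the constraints of $c_j$. For $u\in M$, let $C(u)=\{c_j:u\in R_j\}$. This set depends only on the block of $u$ and has between 1 and $d$ members. Since every block is read, we have the following fact.

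> (★) If each $c_j$ chooses an option $P_j$ and $U=\bigcup_jP_j$, then $|U\cap B_i|\ge s_i$ for all $i$. If equality holds for all $i$, then $U$ is regular and $P_j=U\cap R_j$ for all $j$.

Set $k=g+d+2$.

**Step 2: variables with no room for further parents.** The auxiliary variables other than the checks form the *frame* $F$. Define an undirected graph on $F$ as follows. Take a $k$-clique and two nonadjacent vertices $o_1,o_2$, each joined to the whole clique. Every other frame vertex is an *anchor*. Join it to $o_1$, $o_2$ and $k-2$ clique vertices. The graph has $\binom k2+k(|F|-k)$ edges. No anchor lies in a $(k+1)$-clique, because its $k$ neighbors include $o_1$ and $o_2$.

Suppose a DAG of in-degree at most $k$ contains an orientation of every frame edge. In a topological order, the $i$th frame vertex has at most $\min(i-1,k)$ earlier neighbors in the frame graph. These bounds sum to the number of frame edges, so all are tight. The first $k+1$ frame vertices therefore form a clique, and every later one has $k$ parents in $F$. In particular, every anchor comes after the first $k+1$ frame vertices and has no parent outside $F$.

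Among the anchors, designate a *switch* $a$, *fillers* $e_1,\dots,e_k$, and $t+2^g+k$ *tags*, all distinct. There are enough anchors for large $n$. For $u\in M$, let
$$E(u)=\{e_1,\dots,e_{k-1-|C(u)|}\}.$$
For an option $P$ of $c_j$, let $T(j,P)$ consist of a tag private to $j$, a tag that encodes the index of $P$ among the options of $c_j$, and $k-3-|P|$ of the remaining $k$ tags. Then $|P|+|T(j,P)|=k-1$ and $|T(j,P)|>d$.

**Step 3: a weighted set system.** Assign coefficients $\gamma_A$ to the following sets.

| Class | Set $A$ | $\gamma_A$ |
|---|---|---|
| heavy | each frame edge | $n^2$ |
| heavy | $\{v\}$ for $v\notin F$ | $n^2$ |
| heavy | $\{u,e\}$ for $u\in M$, $e\in E(u)$ | $n^2$ |
| medium | $\{c_j\}\cup P\cup T(j,P)$ for each option $P$ of $c_j$ | $n$ |
| light | $\{u,e_1\}\cup C(u)$ for $u\in M$ | $1$ |

For every listed set $A$ other than a frame edge, add its *partner* $A\cup\{a\}$ to the same class, with coefficient $-\gamma_A$. There are $O(n)$ sets, all distinct and of size at most $k+1$. Put $\mathrm{val}(A)=\gamma_A^2(2/r)^{|A|}$.

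In a DAG $G$, a vertex $v\in A$ *covers* $A$ if $A-v\subseteq Pa_v$. By acyclicity, at most one vertex covers $A$. Let $\mathrm{val}(G)$ be the total value of the covered sets.

For regular $S$, call a DAG of in-degree at most $k$ *good for $S$* if:

1. it covers all frame edges, and frame vertices have only frame parents;
2. $Pa_{c_j}=\{a\}\cup(S\cap R_j)\cup T(j,S\cap R_j)$ for all $j$;
3. $Pa_u\supseteq\{a\}\cup E(u)$ for all $u\in M$, and $Pa_u\supseteq C(u)$ for all $u\in M\setminus S$.

Such a DAG exists: use the order clique, $o_1$, $o_2$, anchors, $S$, checks, $M\setminus S$.

**Claim.** *All good DAGs have the same value. Every other DAG of in-degree at most $k$ has a value smaller by at least $\Delta=(2/r)^{k+1}$.*

A good DAG covers all heavy sets and exactly one medium pair per check. It covers exactly the light pairs of the vertices outside $S$, which number $b-s_i$ in block $B_i$. Its value is therefore independent of $S$.

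Each heavy set has value $\Omega(n^4)$, while all other sets together have value $O(n^3)$. So it suffices to consider a DAG that covers all heavy sets. By Step 2, $a$ is then a parent of every vertex outside $F$, and $E(u)\subseteq Pa_u$. The first $k+1$ frame vertices precede $a$, and hence precede all vertices outside $F$. Thus condition 1 holds.

An anchor cannot cover a medium set, since it has no parent outside $F$. A main vertex cannot cover one either, since it has room for at most $d$ tags among its parents. So a medium set of $c_j$ can be covered only by $c_j$. Together with $a$, this fixes all $k$ parents of $c_j$, so each check covers at most one medium pair.

All medium pairs have the same value $\Theta(n^2)$, and the light sets have total value $O(n)$. So we may assume that every $c_j$ covers a medium pair, with option $P_j$. No check then has $e_1$ as a parent, so only $u$ can cover the light pair of $u$. This requires $C(u)\subseteq Pa_u$ and hence $u\notin\bigcup_jP_j$.

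By (★), at most $b-s_i$ light pairs are covered in block $B_i$. If equality holds in every block, the DAG is good. Otherwise it loses at least $\Delta$. This proves the claim.

**Step 4: data that realize the values.** Define $\psi(1)=1$, $\psi(2)=-1$, and $\psi=0$ on all other states. For $\omega\in[r]^V$, put
$$\psi_A(\omega)=\prod_{v\in A}\psi(\omega_v),\qquad \Psi=\sum_A\gamma_A\psi_A.$$
Under the uniform distribution the $\psi_A$ are orthogonal, with mean zero and mean square $(2/r)^{|A|}$. Let $\Psi^*=\sum_A|\gamma_A|=O(n^3)$.

Take a multiset $\Omega$ of $n^{O(1)}$ rows that is uniform on every set of $2k+2$ columns. The usual polynomial construction provides one. For prime $r$, evaluate all polynomials of degree at most $2k+1$ at $n$ distinct points of an extension of $\mathbb F_r$ of size at most $rn$, and apply a nonzero linear map to $\mathbb F_r$. For other $r$, take the product over its prime factors, with multiplicity.

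For an integer $\lambda$ with $2\Psi^*\le\lambda\le2^n$, let $D_0$ contain $\lambda^2(\lambda+\Psi(\omega))$ copies of each $\omega\in\Omega$. It has $m_0=\lambda^3|\Omega|$ rows. Its empirical distribution on a set $J$ of at most $k+1$ columns is exactly
$$r^{-|J|}\Bigl(1+\lambda^{-1}\sum_{A\subseteq J}\gamma_A\psi_A\Bigr).\tag{4}$$
For $|y|\le1/2$ we have $(1+y)\ln(1+y)=y+y^2/2+O(|y|^3)$. By orthogonality, the entropy of (4) in nats is
$$\mathrm{Ent}(J)=|J|\ln r-\frac1{2\lambda^2}\sum_{A\subseteq J}\mathrm{val}(A)+O\bigl((\Psi^*/\lambda)^3\bigr).$$
For both scores, Stirling's formula gives
$$\ln\mathrm{score}_i(P:D_0)=-m_0\bigl(\mathrm{Ent}(P\cup\{i\})-\mathrm{Ent}(P)\bigr)+O(\log m_0).$$
Summing over the families of $G$ counts each covered set once:
$$\sum_i\ln\mathrm{score}_i(Pa_i:D_0)=-m_0n\ln r+\tfrac12\lambda|\Omega|\,\mathrm{val}(G)+O\bigl(n|\Omega|(\Psi^*)^3+n^2\bigr).$$

Next we encode the constraints. For every check $c_j$, option $P$ and accepted $\xi$, create one row. It has $\xi$ on $P$, the value 1 on $\{c_j,a\}\cup T(j,P)$, and the value 2 elsewhere. These $O(n)$ rows form $D_1$. Let $D$ consist of $D_0$ and $D_1$.

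By Eq. (1), each added row changes the logarithm of each local score by $O(\log m)=O(n)$. The prior contributes $O(n^2)$ to $\ln W(G)$. Hence
$$\Bigl|\ln W(G)-C_0-\tfrac12\lambda|\Omega|\,\mathrm{val}(G)\Bigr|\le\Gamma,$$
where $C_0$ does not depend on $G$, and $\Gamma\ge n^3$ is a polynomial in $n$ that does not depend on $\lambda$.

Now set $\lambda=\max\{2\Psi^*,\lceil16\Gamma/\Delta\rceil\}$, so that $D$ has polynomial size. There are fewer than $e^\Gamma$ DAGs. By the claim, every good DAG has posterior probability at least $e^{-3\Gamma}$, and all other DAGs together have probability at most $e^{-5\Gamma}$.

**Step 5: reading the answer.** Let $x$ be a case that equals 1 on all auxiliary variables. For $I\subseteq[t]$, obtain $x^I$ by setting $c_j=2$ for $j\in I$. Define
$$\Phi_G(x)=\sum_{I\subseteq[t]}(-1)^{|I|}p(x^I|G,D),\qquad \Phi(x)=\sum_Gp(G|D)\,\Phi_G(x).$$
The cases $x^I$ are distinct, so $|\Phi_G(x)|\le1$.

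Let $G$ be good for $S$. When $a=1$, every set in (4) other than a frame edge cancels against its partner. So the counts in $D_0$ of configurations with $a=1$ do not depend on the values of variables outside $F$. The factors of $p(x^I|G,D)$ are as follows.

- The factor of a frame vertex does not depend on $I$, and it is $\Omega(1/m)$.
- A main vertex has parents $a$ and $e_1$. Every row of $D_1$ has $e_1=2$, so its factor is $1/r$.
- The parent configuration of $c_j$ does not depend on $I$. Because of the tags, it matches one row of $D_1$ if the option $S\cap R_j$ accepts $x_{S\cap R_j}$, and none otherwise. So the difference between its factors for states 1 and 2 is at least $1/(m+r)$ in the first case, and zero in the second.

The sum $\Phi_G(x)$ is the product of these differences and the remaining factors. It is zero if $(S,x_S)$ violates a constraint. Otherwise it is at least $e^{-O(n^2)}\ge e^{-\Gamma}$. Therefore
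$$\Phi(x)\ge e^{-4\Gamma}-e^{-5\Gamma}\ \text{ if $x$ passes},\qquad|\Phi(x)|\le e^{-5\Gamma}\ \text{ otherwise}.\tag{5}$$

Finally, $p(x^I|D)=p(x|D^I)$, where $D^I$ swaps states 1 and 2 in the columns $c_j$, $j\in I$. So $2^t\le2^{\delta n}$ calls of the supposed algorithm, all on the test set $\mathcal X_n$, give $\Phi(x)$ for every relevant $x$. By (5) this solves the problem of Proposition 3 in $O^*(2^{(E-\varepsilon+\delta)n})$ time, a contradiction. ∎

### A.5 Proof of Theorem 5

Apply Proposition 3 with $\delta\le\gamma$, and again take $z$ to be all ones. The class variable $n$ is auxiliary. Put
$$q=\lfloor\delta n/4\rfloor,\qquad\kappa=\lceil8n\log n/q\rceil=\Theta(\log n).$$
Divide the constraints evenly into $\lfloor\delta n/(3\kappa)\rfloor$ groups, and give each group to $\kappa$ different checks. There are $t\le\delta n/3$ checks. Define $R_j$, options, acceptance and $C(u)$ as in Section A.4, so that (★) holds. Now $|R_j|=O(\log n)$, so there are polynomially many triples $(j,P,\xi)$. Reserve $2q$ further auxiliary variables as tags, which may have no parents. The checks, the tags and the class variable are distinct.

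**Prior and data.** Let $\Lambda=2^{n^3}$ and $s=\sum_is_i$. Permit only the following families for the variables that are not tags.

| Variable | Parents other than tags | Weight |
|---|---|---|
| check $c_j$ | any option | $1$ |
| check $c_j$ | $\{n\}$ | $\Lambda$ |
| $u\in M$ | $\emptyset$ | $1$ |
| $u\in M$ | $C(u)$ | $\Lambda$ |
| class variable | $\emptyset$ | $1$ |
| class variable | all checks | $n^{4n}\Lambda^{t+s}$ |
| any other variable | $\emptyset$ | $1$ |

Add a $q$-element set of tags to the parents of each family, using different sets for different families. For large $n$ there are enough such sets, and all in-degrees are at most $\delta n$.

A *row for a family* has the value 1 on that family's tags and, unless stated otherwise, the value 2 elsewhere. The data consist of:

- for each option $P$ of a check and each $\xi$ that it does not accept, a row for that family with $\xi$ on $P$;
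- a row for the first class family, with class value 2;
- a row for the second class family, with all checks and the class equal to 1.

For each permitted family, let $\rho$ be its weight divided by its local score. The data and the prior can be computed in polynomial time.

Consider a case whose auxiliary variables, except possibly the class, equal 1. A family's parent configuration can then match only rows for that family, and it matches at most one. If it matches none, all states have probability $1/r$. If it matches one, the states other than that row's have total probability at most $r\alpha_{Pa}\le2^{-q}$.

**Dominant DAGs.** Define the weight of a DAG as the product of its family weights divided by $\Lambda^{t+|M|}$.

If the class takes its first family, the weight is at most 1. Equality holds only for the DAG $G_0$ in which all checks take $\{n\}$ and every $u\in M$ takes $C(u)$.

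If the class takes its second family, acyclicity forces all checks to take options. No $u$ in the union of these options can take $C(u)$. By (★) the weight is at most $n^{4n}$. Equality holds for exactly one DAG $G_S$ per regular $S$: each $c_j$ takes $S\cap R_j$, and the vertices outside $S$ take $C(u)$.

Every other DAG has weight at most $n^{4n}/\Lambda$.

**The label.** Given $x_{V-n}$, the posterior of $G$ is proportional to its *mass*. This is the product of $\mu(G)\in[1,n^n]$, its weight, and the factors (1) of all variables other than the tags and the class. Indeed, the tag factors are common to all DAGs, and a check with parent $n$ has factor $1/r$ whatever the class value. The masses satisfy the following bounds.

- $G_0$ has mass between $r^{-n}$ and $n^n$.
- If $(S,x_S)$ satisfies all constraints, $G_S$ has mass at least $n^{4n}r^{-n}$.
- If $(S,x_S)$ violates a constraint, then $\kappa$ checks have factors at most $2^{-q}$. All such $G_S$ have total mass at most $2^nn^{5n}2^{-q\kappa}\le2^nn^{-3n}=o(r^{-n})$.
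- The remaining DAGs have total mass at most $2^{n^2}n^{5n}/\Lambda=o(r^{-n})$.

So $G_0$ holds a fraction $1-o(1)$ of the mass if $x$ does not pass, and the DAGs $G_S$ hold such a fraction if it does. With probability at least $1-2^{-q}$, the DAG $G_0$ predicts class 2 and each $G_S$ predicts class 1. For large $n$, a $\gamma$-classifier therefore outputs 1 exactly when $x$ passes. This contradicts Proposition 3. ∎

### A.6 Proof of Corollary 6

(i) Apply Theorems 1, 4 and 5 to $\mathcal X_n=[r]^n$. This is an $(E,\varepsilon)$-sequence whenever $\log r<E-\varepsilon<E<\log(r+1)$.

(ii) For $\pi\le f(1/2)$, run the DP for each case. For $\pi\ge\log(r+1)$, store the whole table. Otherwise let $\pi=f(\sigma)$. Precompute $L(V)$ and the SDP records of all fragments of size at most $\sigma n$. There are
$$\sum_{j\le\sigma n}\binom njr^j\le(n+1)2^{f(\sigma)n}$$
of them. A new case needs only the records of its larger fragments, which number $\sum_{j>\sigma n}\binom nj\le2^{H(\sigma)n}$.

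For the lower bound, let $\pi<\log(r+1)$ and suppose that the time per case is $O^*(2^{\tau n})$ with $0\le\tau<Q(\pi)$. Choose a rational $\sigma\in(1/2,r/(r+1))$ with $f(\sigma)>\pi$ and $H(\sigma)>\tau$. Then choose rationals $E$ and $\varepsilon$ with
$$\max\{\pi,\ \tau+\sigma\log r\}<E-\varepsilon<E<f(\sigma).$$

Let $\sigma n_1$ be an integer, and draw $r^{\sigma n_1}$ independent uniform cases of length $n_1$. Each fragment of size $\sigma n_1$ occurs with probability at least $1-1/e$. So for a large constant $n_1$ there is a set $\mathcal Y$ with $|\mathcal Y|\le r^{\sigma n_1}$ and
$$\Pi(\mathcal Y)\ge\tfrac12\binom{n_1}{\sigma n_1}r^{\sigma n_1}>2^{En_1}.$$

Let $\mathcal X_n$ be the Cartesian power $\mathcal Y^{\lfloor n/n_1\rfloor}$, padded with ones. Since $\Pi$ is multiplicative under Cartesian products, this is an $(E,\varepsilon)$-sequence. Preprocessing once and answering its at most $r^{\sigma n}$ cases takes $O^*(2^{(E-\varepsilon)n})$ time. This contradicts Theorem 4, or Theorem 5 for classification.

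(iii) The completions of a case with $u$ missing values have $(r+1)^u2^{n-u}$ fragments. Summing their predictions gives the upper bound.

For the lower bound, let the first $u$ values be missing and the others equal 1. The completions form an $(E,\varepsilon)$-sequence $\mathcal X_n$ whenever
$$\beta\log r<E-\varepsilon<E<\beta\log(r+1)+1-\beta.$$
Use the construction of Section A.4 with $\delta<1-\beta$, so that all auxiliary variables are observed for large $n$. If $z$ is not all ones, the answer is no.

Otherwise $2^t$ marginal queries give $\sum_{x\in\mathcal X_n}\Phi(x)$. The cases $x^I$ are distinct over all $x$ and $I$, so $\sum_x|\Phi_G(x)|\le1$ for every $G$. Also $\Phi_G(x)\ge0$ for every good $G$. Hence the sum satisfies the first bound in (5) if some completion passes, and the second bound if none does. Proposition 3 completes the proof. ∎
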